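# Monotone KNN Density Estimation Near the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$ nearest neighbor (kNN) density estimator and its boundary corrected and truncated versions are monotone: an additional sample never lowers the estimate multiplied by the sample size. We determine the best convergence rate of all estimators with this property, linear or not, for Hölder densities of order $s>1$ on a known convex support in $\mathbb R^d$. On every such support, a monotone estimator can attain the minimax $\ell_p$ rate if and only if $s\le 2$ and $p\le (2s+d)/(s-1)$. For larger $p$ the rate depends on the shape of the boundary, and we give it by a formula valid for every convex support. It is attained by a kNN estimator that uses only those samples whose mirror images also lie in the support. For $s\ge2$, $d\ge 2$ and a smooth boundary, the best monotone $\ell_\infty$ rate is $(\ln N/N)^{2/(d+5)}$. This is faster than the rate of the boundary corrected kNN estimator and slower than the minimax rate.

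**Index Terms:** Density estimation, KNN, boundary bias, monotone estimator, Macbeath region

## I. Introduction

Many nonparametric density estimators work by counting. They choose a neighborhood of a point $x$ and divide the fraction of samples in it by its volume. The histogram, the kernel method with a nonnegative kernel, and the kNN method [1] are all of this type, up to weighting. For these methods, a new sample is never evidence against the presence of mass anywhere. We call this property monotonicity.

Counting is least accurate near the boundary of the support. Zhao and Lai [2] proposed a boundary corrected kNN estimator, which divides by the volume of the part of the kNN ball inside the support. For Lipschitz densities, its $\ell_\infty$ rate is $N^{-1/(d+2)}$ up to a logarithm, which is optimal. They also remarked that a bounded second derivative does not improve this rate, because the boundary bias dominates. This raises a question. Is the limitation caused by the use of balls, or does it apply to every method that counts?

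Without monotonicity there is no such limitation. Signed boundary kernels and local polynomial estimators recover the interior rate on regular domains [3], [4], and singular domains are studied in [5]. Nonnegative estimates can also be made to converge faster by non-monotone corrections [6]. For monotone methods, the negative results that we know concern particular linear families. Nonnegative convolution kernels cannot exploit more than two derivatives [7], [8]. The closest work concerns beta, Dirichlet and gamma kernels [9]–[11], which are nonnegative kernels designed for the interval, the simplex and the half line. These are minimax in $\ell_p$ if $s\le2$ and $p<3$, and in part of the range $3\le p<4$, but not if $p\ge4$ or $s>2$. Those results do not say whether a different kernel, or a nonlinear method such as kNN, could do better.

In this paper we answer the question for all monotone estimators and all convex supports. We consider two criteria.

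The first is the $\ell_p$ error with $p<\infty$. We show that the best monotone risk has the order of the $\ell_p$ norm of an explicit geometric function. We then show that the boundary has no effect on the rate exactly when $p\le(2s+d)/(s-1)$, for $1<s\le 2$. This threshold is the same for a ball, a simplex and every other convex body. It is always at least $d+4$, so the failure at $p=4$ found in [9]–[11] is due to those kernels and not to positivity. The failure for $s>2$, in contrast, extends to every monotone estimator, even if the density is known to be a quadratic polynomial. This is a statistical analogue of the order barrier for monotone difference schemes [12].

The second is the $\ell_\infty$ error, for which the answer depends on the boundary. If the support has a corner, no monotone estimator improves the exponent $1/(d+2)$ of [2]. If the boundary is smooth and $s\ge 2$, the exponent becomes $2/(d+5)$. For $d\geq 2$ this improvement cannot be obtained by any monotone estimator that uses only the distances from $x$ to the samples. The latter statement includes a proof of the remark in [2] for convex supports.

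Section II defines monotone estimators and constructs the new kNN estimator. Section III states the bounds, Section IV gives examples, and Section V concludes. All proofs are in the appendices.

## II. Monotone KNN Density Estimators

Let $S\subset\mathbb R^d$ be a known compact convex set with nonempty interior. We write $V$ for volume, $B(x,r)$ for the closed Euclidean ball, and $\Delta(x)$ for the distance from $x$ to $\partial S$. After translation and scaling,
$$B(0,r_0)\subset S\subset B(0,1).$$
The gauge $\gamma(x)=\min\{t\ge0:x\in tS\}$ then satisfies
$$r_0(1-\gamma(x))\le\Delta(x)\le1-\gamma(x),\qquad x\in S.\tag{1}$$

### A. Monotone rules

A *rule* $T$ assigns to each finite set $\mathcal X\subset S$ a real function $T(\cdot\,;\mathcal X)$ on $S$, measurably in $(x,\mathcal X)$. From $n$ i.i.d. samples with pdf $f$, it produces the estimate
$$\hat f(x)=T(x;\{X_1,\dots,X_n\})/n.$$
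The rule is *monotone* if
$$\mathcal X\subset\mathcal X'\quad\Longrightarrow\quad T(x;\mathcal X)\le T(x;\mathcal X')\ \text{ for all }x\in S.\tag{2}$$

For example, let $\rho(x)$ be the distance from $x$ to its $k$-th nearest sample. The boundary corrected estimator of [2] is
$$T_{BC}(x)=\frac{k-1}{V(B(x,\rho(x))\cap S)},\tag{3}$$
with value zero if there are fewer than $k$ samples. It is monotone because new samples can only decrease $\rho(x)$.

The ordinary and truncated kNN estimators of [2] are also monotone. So is every rule $\sum_iK(x,X_i)$ with $K\ge0$, and so are maxima, minima, medians and averages of monotone rules. Tuning parameters may depend on $x$, $S$ and a nominal sample size $N$. Choosing them from the data will in general destroy (2).

### B. The symmetrized kNN estimator

Fix $s>1$ and let $\sigma=\min\{s,2\}$. For $z$ in the interior of $S$, define
$$M(z)=S\cap(2z-S),\qquad A(z,r)=M(z)\cap B(z,r),\qquad\omega(z,r)=V(A(z,r)).$$
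Thus $M(z)$ consists of the points of $S$ whose mirror image through $z$ is also in $S$. In convex geometry it is called the Macbeath region [13], [14]. For $d=1$, it gives the familiar device of shrinking a symmetric window near an endpoint.

Since $A(z,r)$ is symmetric, averaging $f$ over it causes a bias of order $r^\sigma$ rather than $r$. The random error has order $(N\omega(z,r))^{-1/2}$. We balance the two by defining $h(z)$ and $\alpha(z)$ through
$$Nh(z)^{2\sigma}\,\omega(z,h(z))=1,\qquad\alpha(z)=h(z)^\sigma.\tag{4}$$
The solution is unique, because $r^{2\sigma}\omega(z,r)$ increases continuously and strictly from $0$ to $\infty$.

Very close to the boundary, $M(z)$ is too small, and it is better to move the query point inward. Define
$$G=\{z\in\operatorname{int}S:\ \gamma(z)+\alpha(z)\le1\}.\tag{5}$$
For large $N$, this set is compact and convex and contains $S/2$ (Lemma 1). Let $z(x)$ be the last point of the segment from $0$ to $x$ that belongs to $G$. In particular, $z(x)=x$ on $G$.

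Fix any $\kappa>0$. Given $x\in S$, put
$$z=z(x),\qquad A=A(z,h(z)),\qquad k=1+\lceil\kappa NV(A)\rceil.$$
Let $\rho$ be the distance from $z$ to its $k$-th nearest neighbor among the samples in $M(z)$. The symmetrized kNN rule is
$$T_{SYM}(x;\mathcal X)=\begin{cases}\dfrac{k-1}{\omega(z,\rho)}&\text{if }|\mathcal X\cap A|\ge k,\\[3mm]\dfrac{|\mathcal X\cap A|}{V(A)}&\text{otherwise.}\end{cases}\tag{6}$$
The second line is the truncation that [2] introduced for heavy tails. Here it handles the case in which $M(z)$ contains too few samples. Each line of (6) increases with $\mathcal X$, and the value $(k-1)/V(A)$ separates the two. Hence $T_{SYM}$ is monotone.

## III. Distributions with Convex Support

**Assumption 1.** Let $s>1$, $\ell=\lceil s\rceil-1$ and $L>1/V(S)$. The pdf $f$ vanishes outside $S$, and on $S$:

(a) $f$ and its partial derivatives up to order $\ell$ are continuous and bounded by $L$ in absolute value;

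(b) the derivatives of order $\ell$ are Hölder continuous with exponent $s-\ell$ and constant $L$.

We denote this class by $\Sigma$. The condition on $L$ ensures that $\Sigma$ contains more than the uniform density. We do not require $f$ to be bounded away from zero.

Condition (2) compares samples of different sizes, so it only restricts a rule that is used at more than one size. We let the rule be tuned to $N$, and ask it to remain accurate until the sample has doubled:
$$R_p(T)=\max_{N\le n\le2N}\ \sup_{f\in\Sigma}\ \mathbb E\|\hat f-f\|_p,\qquad R_p^*=\inf_{T\text{ monotone}}R_p(T).\tag{7}$$
Here the norm is taken over $S$. Holding $k$ or a bandwidth fixed over this range changes the usual risk bounds only by constants.

For comparison, the classical minimax rate over all estimators is $N^{-s/(2s+d)}$ for $p<\infty$, and $(\ln N/N)^{s/(2s+d)}$ for $p=\infty$. On a convex support it is attained by signed kernels supported in an interior cone; see [3], [4], [15] for results of this kind. These facts are not used in our proofs.

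All statements are for sufficiently large $N$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $d,S,s,L,p,\kappa$. Two types of boundary give the extreme rates:

- $S$ is *smooth* if, for some $r_1>0$, every point of $\partial S$ lies in a ball of radius $r_1$ contained in $S$.
- $S$ *has a corner* if there are $y_0\in S$, a unit vector $u$ and $c>0$ with $u\cdot(y-y_0)\ge c\|y-y_0\|$ for all $y\in S$. Every polytope has a corner.

### A. $\ell_p$ bound

Our first result shows that (6) is optimal among monotone rules on each convex support.

**Theorem 1.** *Under Assumption 1, for $1\le p<\infty$,*
$$R_p^*\asymp R_p(T_{SYM})\asymp\left(\int_G\alpha(z)^p\,dz\right)^{1/p}.\tag{8}$$

*Proof.* The upper bound is in Appendix B and the lower bound is in Appendix C. ∎

An ordinary two point lower bound needs two densities whose difference is small. For a monotone rule, it is enough that the *positive part* of the difference is small. Near the boundary we can therefore tilt the density by a linear function of constant slope, which is positive only on a thin cap of $S$. The tilt depends on the point considered. We place a continuous prior on the tilts, which makes a single prior unfavorable at all points simultaneously.

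For $s\ge2$, this prior contains only quadratic polynomials, so no amount of extra smoothness helps. The upper bound also holds if the second line of (6) is always used. Thus nonlinear monotone rules have no advantage in rate over linear ones.

We next evaluate (8). Define
$$p^*=\frac{2\sigma+d}{\sigma-1}.$$

**Theorem 2.** *Under Assumption 1, if $1\le p\le p^*$, then*
$$R_p^*\asymp N^{-\frac{\sigma}{2\sigma+d}}.\tag{9}$$
*If $p^*<p<\infty$, then*
$$N^{-\frac{\sigma(1+1/p)}{3\sigma+d-1}}\ \lesssim\ R_p^*\ \lesssim\ N^{-\frac{1+d/p}{d+2}}.\tag{10}$$
*The left side of (10) is the exact order if $S$ is smooth. The right side is the exact order if $S$ has a corner.*

*Consequently, for every $S$ and $p<\infty$, the rate $N^{-s/(2s+d)}$ is attained by a monotone rule if and only if $s\le2$ and $p\le(2s+d)/(s-1)$.*

*Proof.* The proof is in Appendix D. ∎

The three exponents in (9) and (10) coincide at $p=p^*$. The main work is to prove (9) at this endpoint, for every convex body and without a logarithmic factor. On suitable slices of $S$, we bound the normalized integrand by the Hessian determinant of a convex function whose gradient is bounded on the set of integration. The integral is then at most the volume of a fixed ball.

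To see what symmetrization gains, call a rule *distance based* if $T(x;\mathcal X)$ depends on $\mathcal X$ only through the distances $\|X-x\|$, $X\in\mathcal X$. This covers all three estimators of [2], with any deterministic, location dependent tuning.

**Proposition 1.** *Under Assumption 1, every distance based monotone rule satisfies, for $1\le p\le\infty$,*
$$R_p(T)\gtrsim N^{-\frac{1+1/p}{d+2}}.\tag{11}$$

*Proof.* The proof is in Appendix E. ∎

The rate (11) is slower than (9) as soon as $p>p^*/d$. Symmetrization therefore multiplies the largest admissible $p$ by at least $d$. For example, if $s=2$ and $d\ge5$, no distance based monotone rule is minimax in $\ell_2$, whereas (6) is minimax up to $p=d+4$.

### B. $\ell_\infty$ bound

For the uniform error, we make two changes to (6). We compute $h$, $\alpha$ and $G$ with $N/\ln N$ in place of $N$ in (4), keeping the formula for $k$. We also replace $z(x)$ by a nearest point in a fixed $1/N$-net of $G$. The net is a subset of $G$ with at most $(3N)^d$ points. The resulting rule is still monotone.

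**Theorem 3.** *Let Assumption 1 hold.*

*(a) If $d\ge2$, then for every $S$,*
$$R_\infty^*\gtrsim\left(\frac{\ln N}{N}\right)^{\frac{\sigma}{3\sigma+d-1}}.\tag{12}$$
*If $S$ is smooth, the modified rule attains this rate.*

*(b) For every $S$, the modified rule has risk $\lesssim(\ln N/N)^{1/(d+2)}$. If $S$ has a corner, then $R_\infty^*\gtrsim N^{-1/(d+2)}$.*

*Proof.* The proof is in Appendix F. ∎

For $s\ge2$, the exponent in (12) is $2/(d+5)$. It has a simple interpretation. At a smooth boundary point, a neighborhood with bias $h^2$ can have width $h$ along the boundary but only depth $h^2$. Its volume is $h^{d+1}$, so the boundary costs one extra dimension. At a corner, the neighborhood must be short in every direction, and nothing is gained over the Lipschitz case.

## IV. Examples

Table I evaluates the bounds for $d=3$ and $s=2$, where $p^*=7$. An entry $\delta$ stands for the rate $N^{-\delta}$, with logarithms omitted when $p=\infty$. The entries are theoretical values.

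**Table I. Convergence exponents for $d=3$, $s=2$**

| Estimators | $p=2$ | $p=7$ | $p=14$ | $p=\infty$ |
|---|---|---|---|---|
| Unrestricted | 0.286 | 0.286 | 0.286 | 0.286 |
| Monotone, on a ball | 0.286 | 0.286 | 0.268 | 0.250 |
| Monotone, on a cube or simplex | 0.286 | 0.286 | 0.243 | 0.200 |
| Distance based and monotone | ≤ 0.286 | ≤ 0.229 | ≤ 0.214 | ≤ 0.200 |

## V. Conclusion

We have found the best $\ell_p$ rate of monotone density estimation on every convex support, for every finite $p$ and every $s>1$. The boundary effect of the kNN estimator has two parts. One comes from using only distances, and symmetrized neighborhoods remove it. The other comes from monotonicity, and it appears exactly when $p>p^*$.

Our estimator needs to know the support and $\min\{s,2\}$. In $\ell_\infty$, our bounds match for smooth supports with $d\ge2$, and differ by a logarithmic factor for supports with a corner.

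## Appendix A. Geometric Lemmas

In this appendix $N$ may be any sufficiently large real number.

**Lemma 1.** *The set $G$ is compact and convex and contains $S/2$. For $z\in G$,*
$$\Delta(z)\ge r_0\alpha(z),\qquad\alpha(z)\le h(z)\le1,\qquad N^{-\frac{\sigma}{2\sigma+d}}\lesssim\alpha(z)\lesssim N^{-\frac1{d+2}}.\tag{13}$$
*Moreover, $\|x-z(x)\|\le\alpha(z(x))$ for all $x\in S$.*

*Proof.* The set $\{(z,r,w):z\pm w\in S,\ \|w\|\le r\}$ is convex. By the Brunn–Minkowski inequality, $\omega$ is log-concave in $(z,r)$. Hence $\{(z,r):Nr^{2\sigma}\omega(z,r)\ge1\}$, which is the epigraph of $h$, is convex. So $h$ and $\alpha$ are convex and continuous on $\operatorname{int}S$, and $G$ is convex.

Since $\omega(z,r)\lesssim r^d$, (4) gives $\alpha\gtrsim N^{-\sigma/(2\sigma+d)}$ everywhere. Thus $G$ stays away from $\partial S$ and is compact. For $z\in S/2$ we have $M(z)\supset B(z,r_0/2)$. Therefore $\alpha\to0$ uniformly on $S/2$, and $S/2\subset G$.

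For $z\in G$, (1) and (5) give $\Delta\ge r_0\alpha$ and $\alpha\le1$, so $\alpha\le h\le1$. It follows that $A(z,h)\supset B(z,r_0\alpha)$, and (4) gives $N\alpha^{d+2}\lesssim1$.

Finally, if $x\notin G$, equality holds in (5) at $z=z(x)$. Then $\|x-z\|\le1-\gamma(z)=\alpha(z)$. ∎

Write $e(x)=\alpha(z(x))$ for $x\in S$.

**Lemma 2.** *For $1\le p<\infty$, $\int_Se^p\asymp\int_G\alpha^p$.*

*Proof.* Since $e=\alpha$ on $G$, we only need to bound the integral over $S\setminus G$. Fix $y\in\partial S$. Then $z(y)=(1-a)y$, where $a=e(y)\le1/4$, and $e(ty)=a$ for $1-a\le t\le1$.

Now let $1-2a\le t\le1-a$. Then $ty\in G$, and $z(y)=\lambda ty+(1-\lambda)y$ with $\lambda=a/(1-t)\in[1/2,1]$. If $ty\pm w\in S$, convexity gives $z(y)\pm\lambda w\in S$. Hence $\omega(z(y),r)\ge2^{-d}\omega(ty,r)$ for all $r$. By (4), $a\le2^{d/2}\alpha(ty)$. Therefore
$$\int_{1-a}^1e(ty)^p\,t^{d-1}dt\lesssim\int_{1-2a}^{1-a}\alpha(ty)^p\,t^{d-1}dt.$$
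Integration over $y$ in polar coordinates proves the claim. ∎

**Lemma 3.** *Let $b_1=N^{-\sigma/(3\sigma+d-1)}$ and $b_2=N^{-1/(d+2)}$.*

*(a) If $\Delta(x)\le b_1$, then $e(x)\gtrsim b_1$.*

*(b) If $S$ is smooth, then $\alpha\lesssim b_1$ on $G$.*

*(c) If $S$ has a corner at $y_0$, then $e\gtrsim b_2$ on $S\cap B(y_0,b_2)$.*

*Proof.* (a) Let $z=z(x)$. The set $M(z)$ lies in a slab of width $2\Delta(z)$, and $\Delta(z)\le b_1+e(x)$. By (4),
$$1\lesssim N\,(b_1+e(x))\,e(x)^{2+(d-1)/\sigma}.$$
Since $Nb_1^{3+(d-1)/\sigma}=1$, this gives $e(x)\gtrsim b_1$.

(b) Let $z\in G$ and $t=\min\{\Delta(z),r_1\}$, so that $t\gtrsim\alpha(z)$. There is a ball $B(c,r_1)\subset S$ with $z-c=(r_1-t)u$ for a unit vector $u$. Indeed, take $c=z$ if $\Delta(z)\ge r_1$. Otherwise take the inner ball at a boundary point nearest to $z$.

If $|w\cdot u|\le t/4$ and $\|w\|^2\le tr_1/2$, then
$$\|z\pm w-c\|^2\le(r_1-t)^2+tr_1\le r_1^2,$$
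so $z+w\in M(z)$. Since $\alpha\le h\le\sqrt\alpha$, we obtain $\omega(z,h)\gtrsim\alpha h^{d-1}$. Then (4) gives $N\alpha^{3+(d-1)/\sigma}\lesssim1$.

(c) Let $z=z(x)$ and $y\in M(z)$. Applying the corner condition to $y$ and to $2z-y$ gives
$$c\|y-y_0\|\le u\cdot(y-y_0)\le2u\cdot(z-y_0)\le2(b_2+e(x)).$$
Hence $1\lesssim Ne(x)^2(b_2+e(x))^d$, which implies $e(x)\gtrsim b_2$. ∎

## Appendix B. Proof of the Upper Bound in Theorem 1

Fix $z\in G$, $f\in\Sigma$ and $N\le n\le2N$. Let $P$ be the distribution with pdf $f$, and write
$$A_r=A(z,r),\qquad v=V(A_h),\qquad\bar f(r)=P(A_r)/V(A_r).$$
By (13), uniformly on $G$, we have $v\to0$ and $Nv=\alpha^{-2}\to\infty$. Thus $k\asymp Nv$ and $k\le n$.

Order the samples by $\|X_i-z\|+2\cdot\mathbf 1(X_i\notin M(z))$. This variable has a continuous distribution function. Applying that function to its $k$-th order statistic gives a variable $U\sim\operatorname{Beta}(k,n-k+1)$. In the first case of (6), $U=P(A_\rho)$ and $\hat f(z)=\bar f(\rho)(k-1)/(nU)$. Since $\bar f\le L$, in both cases
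$$|\hat f(z)-f(z)|\le\sup_{0<r\le h}|\bar f(r)-f(z)|+L\left|\frac{k-1}{nU}-1\right|+\frac{\big||\mathcal X\cap A_h|-nP(A_h)\big|}{nv}=:I_1+I_2+I_3.$$
Let $q\le k/4$ be a positive integer, and write $[Y]_q=(\mathbb E|Y|^q)^{1/q}$. The constants below do not depend on $q$.

**Bound of $I_1$.** The gradient of $f$ is Hölder continuous with exponent $\sigma-1$. Hence $|f(z+w)+f(z-w)-2f(z)|\lesssim\|w\|^\sigma$ whenever $z\pm w\in S$. Averaging over the symmetric set $A_r$ gives $I_1\lesssim\alpha(z)$.

**Bound of $I_2$.** Since $\mathrm P(U\le u)=\mathrm P(\operatorname{Bin}(n,u)\ge k)$, Bernstein's inequality gives
$$\mathrm P(|nU-k|>t)\le2\exp\left(-\frac{t^2}{2(k+t)}\right).$$
Therefore $[nU-k+1]_{2q}\lesssim\sqrt{qk}$. Also
$$\mathbb E\,U^{-2q}=\prod_{i=1}^{2q}\frac{n-i+1}{k-i}\le\left(\frac{2n}k\right)^{2q}.$$
By the Cauchy–Schwarz inequality, $[I_2]_q\lesssim\sqrt{q/k}$.

**Bound of $I_3$.** The count is binomial with mean at most $Lnv$. Bernstein's inequality gives
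$$[I_3]_q\lesssim\frac{\sqrt{qnv}+q}{nv}\lesssim\sqrt{\frac q{Nv}}.$$

Combining the three bounds,
$$[\hat f(z)-f(z)]_q\lesssim\alpha(z)+\sqrt{\frac q{Nv}}.\tag{14}$$
Take $q=\lceil p\rceil$, so that the right side is $\lesssim\alpha(z)$. For $x\in S$, we have $\hat f(x)=\hat f(z(x))$, and $|f(x)-f(z(x))|\lesssim e(x)$ by Lemma 1. Therefore $\mathbb E\|\hat f-f\|_p^p\lesssim\int_Se^p$. Jensen's inequality and Lemma 2 give the upper bound in (8). ∎

## Appendix C. Proof of the Lower Bound in Theorem 1

### A. The prior

Let $\chi$ be a smooth function with $0\le\chi\le1$, equal to $1$ on $[0,1]^d$ and supported in $[-1,2]^d$. For a small constant $\eta>0$, let $\phi_1,\dots,\phi_m$ be the following functions of $y$:

- the polynomials $\eta,\ \eta y_1,\dots,\eta y_d,\ \eta\|y\|^2$;
- only if $s<2$, the functions $\eta2^{-ls}\chi(2^ly-j)$, with integers $0\le l\le N$ and $j\in\mathbb Z^d$, that do not vanish identically on $S$.

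For $\theta\in Q=[-1,1]^m$, put $g_\theta=\sum_i\theta_i\phi_i$. The bounds in Assumption 1 hold for $g_\theta$ with $C\eta$ in place of $L$, where $C$ does not depend on $N$ or $\theta$. This is clear for the polynomials. The terms of level $l$ have boundedly overlapping supports, so the derivatives of order $i\le2$ of their sum are $\lesssim\eta2^{l(i-s)}$. These bounds are summable for $i\le1$. The Hölder bound follows from
$$\sum_{l\ge0}2^{l(1-s)}\min\{1,2^lt\}\lesssim t^{s-1},\qquad1<s<2.$$

Fix $\eta$ so small that $|g_\theta|\le1/15$ on $S$ and
$$f_\theta=\frac{1+g_\theta}{\int_S(1+g_\theta)}\mathbf 1_S\in\Sigma\qquad\text{for all }\theta\in Q.$$

Let $\nu=3N/(2V(S))$, and let $\mathrm P_g$ be the law of a Poisson process on $S$ with intensity $\nu(1+g)$. Under $\mathrm P_{g_\theta}$, the number of points $n$ has mean $\lambda_\theta\in[1.4N,1.6N]$. Given $n$, the points are i.i.d. with pdf $f_\theta$.

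By Chebyshev's inequality, the event $\Omega_\theta=\{|n-\lambda_\theta|\le6\sqrt N\}$ has probability at least $15/16$. On this event $N\le n\le2N$. From the identity
$$\frac T\nu-1-g_\theta=\frac n\nu(\hat f-f_\theta)+(1+g_\theta)\left(\frac n{\lambda_\theta}-1\right),$$
we obtain, on $\Omega_\theta$,
$$\left|\frac{T(x)}\nu-1-g_\theta(x)\right|\le\frac{4V(S)}3|\hat f(x)-f_\theta(x)|+\frac5{\sqrt N}.\tag{15}$$

Let $\theta$ be uniform on $Q$, and define
$$\mu(x)=\mathbb E\big[|\hat f(x)-f_\theta(x)|\,\mathbf 1(\Omega_\theta)\big],$$
where the expectation is over both $\theta$ and the process. Minkowski's integral inequality and conditioning on $(\theta,n)$ give
$$R_p(T)\ge\|\mu\|_p,\qquad1\le p\le\infty.\tag{16}$$

### B. A one sided testing bound

Write $\psi_+=\max\{\psi,0\}$.

**Lemma 4.** *Let $T$ be monotone and $x\in S$. Suppose that $\psi=g_\tau$ satisfies*
$$\sum_i|\tau_i|\le1,\qquad\psi(x)\ge\frac{20}{\sqrt N},\qquad\nu\int_S\psi_+^2\le\frac12.$$
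*Then $\mu(x)\gtrsim\psi(x)$.*

*Proof.* Suppose that both $\theta$ and $\theta+\tau$ lie in $Q$, and let
$$E=\{T(x)/\nu>1+g_\theta(x)+\psi(x)/2\}.$$
Then
$$\mathrm P_{g_\theta+\psi}(E)\overset{(a)}\le\mathrm P_{g_\theta+\psi_+}(E)\overset{(b)}\le\mathrm P_{g_\theta}(E)+\frac12.\tag{17}$$
For (a), the second process is obtained from the first by adding independent points, and by (2) this preserves $E$. For (b), the total variation distance is at most half the square root of the $\chi^2$ divergence. For these Poisson processes, that divergence is
$$\exp\left(\nu\int_S\frac{\psi_+^2}{1+g_\theta}\right)-1\le e^{15/28}-1<1.$$

Define $\pi(\theta)=\mathrm P_{g_\theta}(|T(x)/\nu-1-g_\theta(x)|\ge\psi(x)/2)$. By (17), $\pi(\theta)+\pi(\theta+\tau)\ge1/2$ on $Q\cap(Q-\tau)$. This set occupies a fraction $\prod_i(1-|\tau_i|/2)\ge1/2$ of $Q$. Hence the average of $\pi$ over $Q$ is at least $1/8$.

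Intersecting with $\Omega_\theta$ leaves probability at least $1/16$. On that intersection, (15) gives $|\hat f(x)-f_\theta(x)|\ge3\psi(x)/(16V(S))$. ∎

### C. Construction of the perturbation

**Lemma 5.** *There is a constant $\epsilon_0>0$ with the following property. For every $z\in G$ and $0<\epsilon\le\epsilon_0$, there is $\psi=g_\tau$ with $\sum_i|\tau_i|\le1$ such that*
$$\psi(z)=\epsilon\alpha(z),\qquad\psi\le0\text{ on }S\setminus B(z,h(z)),\qquad N\int_S\psi_+^2\le4(2d+1)^d\epsilon^2.\tag{18}$$

*Proof.* Write $h=h(z)$ and $\alpha=\alpha(z)$. Let $K=(S\cap B(z,h))-z$, so that $V(K\cap-K)=\omega(z,h)$.

We first find a cap of $K$ of comparable volume, a standard type of relation between caps and Macbeath regions [14]. Let $\xi$ be the centroid of the polar body
$$K^\circ=\{c:c\cdot w\le1\text{ for all }w\in K\}.$$
By (13), $K\supset B(0,r_0\alpha)$. Hence $\|\xi\|\le1/(r_0\alpha)$.

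Minkowski's centroid inequality states that $-(K^\circ-\xi)\subset d(K^\circ-\xi)$ [16]. So for each $c\in K^\circ$ there is $c'\in K^\circ$ with $-c=dc'-(d+1)\xi$. If $w\in K$ and $\xi\cdot w\ge-1$, it follows that $-c\cdot w\le2d+1$ for all $c\in K^\circ$. That is, $-w\in(2d+1)K$. Thus these $w$ lie in $(2d+1)(K\cap-K)$, and
$$V\{w\in K:\xi\cdot w\ge-1\}\le(2d+1)^d\omega(z,h).\tag{19}$$

Next we construct a function $W\ge0$ with $W(z)=0$ and
$$W(y)\ge2\|y-z\|/h\qquad\text{for }y\in S\setminus B(z,h),\tag{20}$$
such that $\alpha W$ is a combination of the $\phi_i$ with bounded sum of absolute coefficients.

*Case 1: $s\ge2$.* Take $W(y)=2\|y-z\|^2/h^2$. Then (20) holds, and $\alpha W=2\|y-z\|^2$.

*Case 2: $1<s<2$.* Let $\chi_l(y)=\chi(2^ly-\lfloor2^lz\rfloor)$. Then $\chi_l(z)=1$, and $\chi_l(y)=0$ if $\|y-z\|\ge2\sqrt d\,2^{-l}$. Let $l_z$ be the smallest $l\ge0$ with $2\sqrt d\,2^{-l}\le h$. By (13), $2^{l_z}\asymp1/h$ and $l_z\le N$. Take
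$$W=\frac{8\sqrt d}h\sum_{l=0}^{l_z}2^{-l}(1-\chi_l).$$
If $h\le\|y-z\|\le2$, some $l\le l_z$ satisfies $2\sqrt d\,2^{-l}\le\|y-z\|\le4\sqrt d\,2^{-l}$. That term alone gives (20). The absolute coefficients of $\alpha W$ have sum
$$\lesssim h^{s-1}\sum_{l\le l_z}2^{l(s-1)}\lesssim1.$$

In both cases, define
$$\psi(y)=\epsilon\alpha\,[1+\xi\cdot(y-z)-W(y)].$$
Since $\alpha\|\xi\|\le1/r_0$, the absolute coefficients of $\psi$ sum to at most $1$ for small $\epsilon$. Clearly $\psi(z)=\epsilon\alpha$.

If $y\in S\setminus B(z,h)$, then $h(y-z)/\|y-z\|\in K$. Therefore $\xi\cdot(y-z)\le\|y-z\|/h$, and (20) gives $\psi(y)\le0$.

If $y\in S\cap B(z,h)$, then $\psi(y)\le2\epsilon\alpha$, and $\psi(y)>0$ requires $\xi\cdot(y-z)>-1$. The last bound in (18) now follows from (19) and (4). ∎

Choose a constant $\epsilon$ small enough that (18) implies $\nu\int_S\psi_+^2\le1/2$. By (13), $\sqrt N\alpha\to\infty$ uniformly on $G$. Lemma 4 then gives $\mu\gtrsim\alpha$ on $G$ for every monotone rule. Together with (16), this proves Theorem 1. It also gives
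$$R_\infty^*\gtrsim\max_G\alpha.\tag{21}$$

## Appendix D. Proof of Theorem 2

Let $\sigma'=\sigma/(\sigma-1)\ge2$. The main step is the following endpoint estimate. Its proof uses the universal barrier of Nesterov and Nemirovskii [17] and a change of variables for the logarithmic Laplace transform, as in Klartag [18]. Polarity is used in a related way in [19] to count Macbeath regions of small volume.

**Lemma 6.** $\displaystyle\int_G\alpha^{p^*}\lesssim N^{-\sigma'}$.

*Proof.* Write $\omega=\omega(z,h(z))$. By (4), $\alpha^{p^*}=(h^d/(N\omega))^{\sigma'}$. So we must show that
$$\int_G(h^d/\omega)^{\sigma'}dz\lesssim1.\tag{22}$$

**Reduction to slices.** For $J\subset\{1,\dots,d\}$, let $\omega_J(z)$ be the $|J|$-dimensional volume of the section of $M(z)-z$ by the coordinate subspace $\mathbb R^J$. Put $\omega_\emptyset=1$.

By John's theorem [16], the symmetric body $M(z)-z$ lies between an ellipsoid $\{w:w^THw\le1\}$ and its dilation by $\sqrt d$. Hence $A(z,h)-z$ lies between two constant multiples of $\{w:w^T(H+h^{-2}I)w\le1\}$. Expanding the determinant in the principal minors $\det H_J$, we get
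$$\omega^{-2}\asymp\det(H+h^{-2}I)=\sum_Jh^{-2(d-|J|)}\det H_J\asymp\max_J\left(h^{d-|J|}\omega_J\right)^{-2}.$$

Let $G_J$ be the subset of $G$ on which $J$ attains the last maximum, and let $j=|J|$. On $G_J$,
$$\frac{h^d}\omega\asymp\frac{h^j}{\omega_J},\qquad\alpha\asymp(N\omega_J)^{-\beta},\qquad\text{where }\beta=\frac\sigma{2\sigma+d-j}.\tag{23}$$
If $j=0$, the integrand in (22) is bounded on $G_J$. Now let $j\ge1$. By (13), $\omega_J\gtrsim\alpha^j$. Since $h^{\sigma'}=\alpha^{\sigma'-1}$ and $\sigma'\ge2$,
$$\left(\frac{h^j}{\omega_J}\right)^{\sigma'}=\frac{\alpha^j}{\omega_J^2}\left(\frac{\alpha^j}{\omega_J}\right)^{\sigma'-2}\lesssim\frac{\alpha^j}{\omega_J^2}.$$
By Fubini's theorem, it is therefore enough to prove that
$$\int_{G_J\cap D}\alpha^j\omega_J^{-2}\lesssim1,\tag{24}$$
uniformly over the nonempty sections $D$ of $\operatorname{int}S$ by translates of $\mathbb R^J$.

**A convex potential.** Identify $D$ with an open convex subset of $\mathbb R^j$. For $z\in D$, let $\Pi_z=(D-z)^\circ$, whose gauge is $\zeta_z(c)=\sup_{y\in D}c\cdot(y-z)$. Define
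$$\Phi(z)=\int_{\mathbb R^j}e^{-\zeta_z(c)}dc=j!\,V_j(\Pi_z),$$
where $V_j$ is $j$-dimensional volume.

The section of $M(z)-z$ by $\mathbb R^J$ has polar body $\operatorname{conv}(\Pi_z\cup-\Pi_z)$. By John's theorem, this polar body has volume $\asymp1/\omega_J$. It contains $\Pi_z$ and is contained in $\Pi_z-\Pi_z$. The Rogers–Shephard inequality [16] gives $V_j(\Pi_z-\Pi_z)\le\binom{2j}jV_j(\Pi_z)$. Hence
$$\Phi(z)\asymp1/\omega_J(z).\tag{25}$$

Let $Y$ be a random vector with pdf $e^{-\zeta_z}/\Phi(z)$. Since $\zeta_z(c)=\sup_{y\in D}c\cdot y-c\cdot z$, differentiation under the integral gives
$$\nabla\ln\Phi=\mathbb EY,\qquad\nabla^2\ln\Phi=\operatorname{Cov}(Y).$$
The variable $\zeta_z(Y)$ has the Gamma distribution with shape $j$ and scale $1$, and $\zeta_z(c)\ge\Delta(z)\|c\|$. Thus
$$\|\nabla\ln\Phi\|\le j/\Delta(z).\tag{26}$$
The pdf of $Y$ is at most $1/\Phi$, so its differential entropy is at least $\ln\Phi$. The Gaussian distribution maximizes entropy for a given covariance. Therefore
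$$\det\nabla^2\ln\Phi\ge(2\pi e)^{-j}\Phi^2.\tag{27}$$

Put $F=(\Phi/N)^\beta$. Then $\nabla^2F\succeq\beta F\,\nabla^2\ln\Phi\succ0$, so $\nabla F$ is injective on $D$. On $G_J\cap D$, (23) and (25) give $F\asymp\alpha$. On this set, (13) and (25)–(27) then give
$$\|\nabla F\|\lesssim\alpha/\Delta\lesssim1,\qquad\det\nabla^2F\gtrsim\alpha^j\omega_J^{-2}.$$
Changing variables,
$$\int_{G_J\cap D}\alpha^j\omega_J^{-2}\lesssim\int_{G_J\cap D}\det\nabla^2F=V_j\big(\nabla F(G_J\cap D)\big)\lesssim1.$$
This proves (24) and the lemma. ∎

**Case 1: $p\le p^*$.** Since $\sigma'/p^*=\sigma/(2\sigma+d)$, Theorem 1, Lemma 6 and Hölder's inequality give the upper bound in (9). The lower bound follows from (13) and $G\supset S/2$.

**Case 2: $p>p^*$.** With $b_1,b_2$ as in Lemma 3,
$$N^{-\sigma'}=b_1^{p^*+1}=b_2^{p^*+d}.$$
Lemma 6 gives $\int_G\alpha^p\lesssim N^{-\sigma'}(\max_G\alpha)^{p-p^*}$. By (13), this is $\lesssim b_2^{p+d}$ for every $S$. By Lemma 3(b), it is $\lesssim b_1^{p+1}$ for smooth $S$.

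For the lower bounds we use $\int_G\alpha^p\asymp\int_Se^p$. By (1), the set $\{\Delta\le b_1\}$ contains $S\setminus(1-b_1)S$, so it has volume $\gtrsim b_1$. Lemma 3(a) therefore gives $\int_Se^p\gtrsim b_1^{p+1}$ for every $S$.

If $y_0$ is a corner, then $S\cap B(y_0,b_2)$ contains $y_0+(b_2/2)(S-y_0)$. Lemma 3(c) gives $\int_Se^p\gtrsim b_2^{p+d}$. Theorem 1 now yields (10) and both statements of sharpness.

Finally, the exponent on the left of (10) is strictly below $\sigma/(2\sigma+d)$ when $p>p^*$. Also, $\sigma/(2\sigma+d)<s/(2s+d)$ when $s>2$. This proves the last claim. ∎

## Appendix E. Proof of Proposition 1

We use the prior of Appendix C. Let $a=N^{-1/(d+2)}$ and fix $x\in S$ with $\Delta(x)\le a$. A supporting hyperplane at a nearest boundary point gives a unit vector $\xi$ with $\xi\cdot(y-x)\le a$ on $S$. For a small constant $\epsilon$, put
$$\psi(y)=\epsilon\left(a+\xi\cdot(y-x)-\|y-x\|^2\right).$$
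Then $\psi=g_\tau$ with $\sum_i|\tau_i|\le1$.

Let $\bar\psi(y)$ be the average of $\psi$ over $S\cap\partial B(x,\|y-x\|)$. The distances to $x$ have the same law under $\mathrm P_{g_\theta+\psi}$ and under $\mathrm P_{g_\theta+\bar\psi}$. For a distance based rule, we can therefore replace $\psi_+$ by $\bar\psi_+$ in (17), and hence in the hypothesis of Lemma 4.

Write $r=\|y-x\|$. If $r>r_0/2$, then $\psi\le\epsilon(2a-r_0^2/4)<0$.

Now let $r\le r_0/2$. Every ray from $x$ that meets $B(0,r_0/2)$ stays in $S$ for a length of at least $r_0/2$. So $S$ contains at least a fixed positive fraction of the sphere $\partial B(x,r)$. The average of $|\xi\cdot(y-x)|$ over such a part of the sphere is at least $cr$, for a constant $c>0$. Since $\xi\cdot(y-x)\le2a-|\xi\cdot(y-x)|$ on $S$, we obtain $\bar\psi\le\epsilon(3a-cr)$.

It follows that $\nu\int_S\bar\psi_+^2\lesssim\epsilon^2Na^{d+2}=\epsilon^2$. For small $\epsilon$, Lemma 4 gives $\mu(x)\gtrsim a$. This holds on the set $\{\Delta\le a\}$, which has volume $\gtrsim a$. By (16), $R_p(T)\gtrsim a^{1+1/p}$. ∎

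## Appendix F. Proof of Theorem 3

The lower bound in part (b) follows from (21) and Lemma 3(c). In the rest of the proof, $h,\alpha,G,z(\cdot)$ and $b_1$ are computed with $\bar N=N/\ln N$.

**Upper bounds.** Now $Nv=\alpha^{-2}\ln N$. The integer $q=\lceil\ln N\rceil$ satisfies $q\le k/4$, because $\alpha\to0$ uniformly on $G$. The proof of (14) is unchanged, and it gives $[\hat f(z)-f(z)]_q\lesssim\alpha(z)$ at each point of the net. Therefore
$$\mathbb E\max_{z\in\text{net}}|\hat f(z)-f(z)|\lesssim(3N)^{d/q}\max_G\alpha\lesssim\max_G\alpha.$$
Each $x\in S$ is within $\max_G\alpha+1/N$ of the net point that it uses, and $f$ is Lipschitz on $S$. So the $\ell_\infty$ risk is $\lesssim\max_G\alpha$. The two upper bounds follow from (13) and Lemma 3(b), applied with $\bar N$.

**Lower bound in part (a).** Let $h_{\max}=\max_Gh$, so that $h_{\max}\lesssim\bar N^{-1/(2d+4)}$. Since $d\ge2$, there are $m_0\ge N^{1/(2d+5)}$ unit vectors at mutual distances at least $5h_{\max}/r_0$. Let $x_i\in\partial S$ lie in these directions, and put $z_i=z(x_i)$.

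Since $\|z_i\|\ge r_0/2$, the balls $B(z_i,h(z_i))$ are disjoint. By Lemma 3(a), $b:=\min_i\alpha(z_i)\gtrsim b_1$.

Apply the construction of Lemma 5 at each $z_i$, with $\bar N$ in (4). It gives functions $\psi_i$ in the family $\{g_\theta:\theta\in Q\}$ whose positive parts on $S$ have disjoint supports, and
$$\psi_i(z_i)\ge\epsilon b,\qquad\nu\int_S(\psi_i)_+^2\le C\epsilon^2\ln N.$$
The likelihood ratios $d\mathrm P_{(\psi_i)_+}/d\mathrm P_0$ are independent under $\mathrm P_0$. They have mean $1$ and second moment at most $N^{C\epsilon^2}$. Hence the $\chi^2$ divergence of the mixture $m_0^{-1}\sum_i\mathrm P_{(\psi_i)_+}$ from $\mathrm P_0$ is at most $N^{C\epsilon^2}/m_0$. This is at most $1$ for a small constant $\epsilon$.

For a monotone rule, the event $E=\{\max_iT(z_i)/\nu>1+\epsilon b/2\}$ is preserved by adding points. As in (17),
$$\frac1{m_0}\sum_i\mathrm P_{\psi_i}(E)\le\frac1{m_0}\sum_i\mathrm P_{(\psi_i)_+}(E)\le\mathrm P_0(E)+\frac12.$$
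So either $\mathrm P_0(E)\ge1/4$, or $\mathrm P_{\psi_i}(E^c)\ge1/4$ for some $i$. In both cases there is $\theta\in Q$ such that
$$\max_i|T(z_i)/\nu-1-g_\theta(z_i)|\ge\epsilon b/2$$
with $\mathrm P_{g_\theta}$-probability at least $1/4$. Intersect this event with $\Omega_\theta$ and use (15). Since $\sqrt N\,b\to\infty$, we obtain $R_\infty(T)\gtrsim b\gtrsim b_1$, which is (12). ∎
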